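\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Design and Analysis of Buffer-Blind Offloading Strategies for Poisson Traffic over Arbitrary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deadline-based Wi-Fi offloading strategy decides when to use the cellular link without looking at the buffer. We determine how much must be lost by not looking. The traffic is Poisson, with independent frame sizes of finite third moment. The link rates and convex tariffs may vary arbitrarily in time, independently of the traffic. We convert any causal strategy into one that sees only the channel history and pays at most $1+\delta$ times as much. Its mean delay is larger by a factor of at most $K(\delta)+1+\delta$, plus an additive term that does not depend on the channel. The function $K$ is explicit, $K(\delta)\sim1/(\delta\ln(1/\delta))$ as $\delta\to0$, and no factor below $K(\delta)$ is possible. At twice the cost, the factor $2.6$ suffices. Against strategies that know all future traffic, the best factor has order $1/\delta$ for $\delta\le1$. For exponential frame sizes that the strategy does not observe, we remove the additive term at twice the cost, with a larger absolute factor.
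\end{abstract}

\section{Introduction}
A mobile terminal meets links of different rates and prices as it moves. It can lower its bill by holding data until a cheap link appears, but the data then waits longer. An offloading strategy has to balance these two effects according to the preference of the user.

Zhou, Ye and Lee \cite{zyl} proposed to strike this balance with a preset deadline. After losing Wi-Fi, the terminal stays silent until Wi-Fi returns or the deadline passes, and in the latter case it turns to the cellular link. They solved the resulting three-state M/MMSP/1 queue and showed by simulation that a tuned deadline beats both never waiting and always waiting. Their aim was a high utility with no real-time monitoring.

A distinctive feature of their strategy is that the deadline belongs to the server rather than to a frame. Its decisions never depend on the buffer. We call a strategy with this feature \emph{blind}. The comparison in \cite{zyl} is among blind strategies, so it leaves a basic question open. How far is the best blind strategy from the best strategy of all?

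There is reason to fear a large gap, since reacting to the backlog is what achieves the optimal power-delay laws for fading channels \cite{bg,neely}. Constant-factor guarantees for static controls are known when the environment does not change \cite{wat,be}. We know of no guarantee that is uniform over time-varying channels. Exact analysis is unlikely to give one, because even the three-state solution of \cite{zyl} rests on a numerically computed root.

\subsection{Our approach and contributions}
We answer the question for Poisson traffic whose frame sizes have a finite third moment. The tariffs are convex, and the channel is any process independent of the traffic.

The construction is a single rule. Given the channel history, the rate used by a buffer-aware strategy at time $t$ is a random variable. The blind strategy offers the mean of its top $1/(1+\delta)$ fraction. This multiplies the cost by at most $1+\delta$. To bound the delay, we follow a distorted mean of the original backlog. Random arrivals push this quantity up faster than the mean data rate, and the excess becomes spare capacity for the blind queue. We obtain the following results.
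\begin{enumerate}
\item Up to an additive term independent of the channel, the best delay factor against causal strategies lies between $K(\delta)$ and $K(\delta)+1+\delta$, where $K$ is given by (\ref{eqK}). The lower bound uses a constant channel. Thus no pattern of mobility can raise the factor by more than $1+\delta$.
\item For a weighted sum of delay and cost, the best factor in the same sense lies between $\sqrt2$ and $2.6$.
\item Against strategies that know all future traffic, the best delay factor in the same sense is $\Theta(1/\delta)$ for $\delta\le1$.
\item For exponential frame sizes that the strategy does not observe, twice the cost buys an absolute delay factor with no additive term. This covers M/MMSP/1 models with any number of states, at any load.
\end{enumerate}
These results concern information rather than computation. Our strategies know the traffic law and may use the whole channel history. We do not claim the same guarantees for a single deadline.

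Section \ref{model} gives the model and the blind strategy. Section \ref{tools} develops the distorted mean backlog. Section \ref{prop} proves the upper and lower bounds, and Section \ref{app} applies them. Section \ref{related} reviews earlier work, and Section \ref{concl} concludes.

\section{Buffer-blind offloading procedure}\label{model}
\subsection{Queueing model}
We make the following assumptions.
\begin{enumerate}
\item Frames arrive as a Poisson process of rate $\lambda$. Their sizes are independent copies of $S>0$, with $\E S^3<\infty$.
\item At time $t$ the channel provides a peak rate $\bar\mu_t\le\mu_{\max}<\infty$ and a tariff $g_t$. Sending at rate $u\in[0,\bar\mu_t]$ costs $g_t(u)$ per unit time. The function $g_t$ is convex and nondecreasing, with $g_t(0)=0$.
\item The channel $(\bar\mu_t,g_t)_{t\ge0}$ is a measurable process independent of the traffic.
\item The buffer is infinite and initially empty.
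\end{enumerate}
A terminal that uses one link at a time fits this model if it can share time between links without overhead. The tariff is then the lower convex envelope of the origin and the available rate-cost pairs. In the setting of \cite{zyl}, $g_t=0$ up to the Wi-Fi rate under a hotspot, and $g_t(u)=u$ up to the cellular rate elsewhere. None of our bounds depends on $\mu_{\max}$.

Let $A(t)$ be the amount of data that has arrived by time $t$. Define
\begin{equation}
\Lambda=\lambda\E S,\qquad \sigma^2=\lambda\E S^2,\qquad \nu=\E S^3/\E S^2,
\end{equation}
and $N(t)=A(t)-\Lambda t$. For exponential sizes, $\nu$ is three mean frames.

A strategy offers a rate in $[0,\bar\mu_t]$, which is used and billed only while the buffer is nonempty. Every strategy may use the channel history up to time $t$ and private randomness. A \emph{blind} strategy uses nothing else. A \emph{causal} strategy may also use the arrival times and sizes up to time $t$. A \emph{clairvoyant} strategy may use the entire past and future traffic.

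\subsection{Utility function}
Fix a horizon $H$ and write $\av{f}=H^{-1}\int_0^Hf(t)\,dt$. For a given strategy, let $X(t)$ be the backlog and $u(t)$ the rate actually used, so that $dX=dA-u\,dt$. Its mean backlog and mean cost are
\begin{equation}
B=\av{\E X},\qquad C=\av{\E g_t(u(t))}.
\end{equation}
Unless stated otherwise, we fix the channel path, and $\E$ averages over everything else. Our upper bounds hold for every path and every $H$, with a blind strategy that does not depend on $H$. They therefore pass to channel averages and to long-run limits.

By Little's law, $D=B/\Lambda$ is in the long run the mean delay of a unit of data. If the tariff counts cellular data, the offloading efficiency is $1-C/\Lambda$. The utility $U$ of \cite{zyl} then takes the form
\begin{equation}\label{eqU}
1-U=aD/\hat D+(1-a)C/\Lambda,
\end{equation}
where $a\in[0,1]$ is the preference weight and $\hat D$ is a normalizing constant. Separate bounds on $B$ and $C$ thus serve all preferences at once.

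\subsection{Offloading procedure}
Fix $\delta>0$ and put $\kappa=1/(1+\delta)$. The \emph{$\delta$-blind version} of a strategy offers the rate
\begin{equation}\label{eqc}
c(t)=\int_0^\infty\min\{1,(1+\delta)\Pr\{u(t)>x\}\}\,dx.
\end{equation}
This is the mean of the top $\kappa$ fraction of the law of $u(t)$, known as its conditional value-at-risk \cite{ru}. Equivalently,
\begin{equation}\label{eqdual}
c(t)=\max\{\E[\varphi u(t)]:0\le\varphi\le1+\delta,\ \E\varphi=1\},
\end{equation}
where the random weight $\varphi$ may use auxiliary randomness. The law of $u(t)$ depends only on the channel up to time $t$, and $c(t)\le\bar\mu_t$. Hence (\ref{eqc}) defines a blind strategy. For any blind strategy, we write $Y(t)$ for the backlog and $B_b$, $C_b$ for the mean backlog and mean cost.

\begin{lemma}\label{lcost}
For all $t$, $g_t(c(t))\le(1+\delta)\E g_t(u(t))$. In particular, $C_b\le(1+\delta)C$.
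\end{lemma}
\begin{IEEEproof}
Take the maximizer $\varphi$ in (\ref{eqdual}). Jensen's inequality gives $g_t(c)\le\E[\varphi g_t(u)]\le(1+\delta)\E g_t(u)$.
\end{IEEEproof}

\section{Distorted mean backlog}\label{tools}
We first bound a blind queue by a fluid backlog plus a Pollaczek-Khinchine term. We then control both terms through the backlog of the original strategy.

\subsection{Fluid backlog and spare rate}
Let $c(t)$ be any deterministic schedule of offered rates. Let $r(t)>0$ be a bounded measurable function, which we call the spare rate. A fluid queue with inflow $\Lambda+r$ and capacity $c$ has content
\begin{equation}\label{eqR}
R(t)=\sup_{0\le s\le t}\int_s^t(\Lambda+r(x)-c(x))\,dx.
\end{equation}
Let $Y^r$ be the backlog of the real traffic under the offered rate $\Lambda+r(t)$. The next lemma transfers an argument of Rolski \cite{r86} from arrival rates to service rates.

\begin{lemma}\label{lpk}
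We have $\av{\E Y^r}\le\av{\sigma^2/(2r)}$, and
\begin{equation}\label{eqpk}
B_b\le\av{R+\frac{\sigma^2}{2r}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $Y(t)=\sup_{s\le t}(A(t)-A(s)-\int_s^tc)$, we have $Y\le R+Y^r$. So it suffices to prove the first claim.

Extend $r$ with period $H$, and let $T$ be uniform on $[0,H]$ and independent of $N$. Reversing time gives
\begin{equation}\label{eqrev}
\av{\E Y^r}\le\E\sup_{s\ge0}\Big(N(s)-\int_0^sr(T-x)\,dx\Big).
\end{equation}
For $h>0$, the variables $z_j=\int_{(j-1)h}^{jh}r(T-x)\,dx$ are bounded and identically distributed. For a fixed path of $N$, put
\[
f(z_1,\dots,z_n)=\max_{0\le k\le n}\big(N(kh)-z_1-\dots-z_k\big).
\]
As a function of $z_i$ and $z_j$ with $i<j$, it has the form $\max\{b_0,b_1-z_i,b_2-z_i-z_j\}$. Its derivative in $z_j$ is nondecreasing in $z_i$, so $f$ is supermodular.

Lorentz's inequality \cite{tchen} states that $\E f(z_1,\dots,z_n)\le\E f(z_1,\dots,z_1)$ for continuous supermodular $f$ and bounded, identically distributed $z_j$. The Pollaczek-Khinchine formula states that $\E\sup_s(N(s)-r_0s)=\sigma^2/(2r_0)$ for constant $r_0>0$. Together with Jensen's inequality, they give
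\[
\E f(z_1,\dots,z_n)\le\E\frac{\sigma^2h}{2z_1}\le\av{\frac{\sigma^2}{2r}}.
\]
Let $n\to\infty$, and then let $h\to0$ along powers of two. By monotone convergence and right continuity, the left side tends to the right side of (\ref{eqrev}).
\end{IEEEproof}

\subsection{Drift of the distorted mean}
Call $\Phi\in C^2[0,1]$ \emph{admissible} if it is concave, $\Phi(0)=0$, $\Phi(1)=1$, and $0\le\Phi'\le1+\delta$. The distorted mean \cite{wang} of a variable $Z\ge0$ is
\[
\rho(Z)=\int_0^\infty\Phi(\Pr\{Z>x\})\,dx.
\]
By the rearrangement inequality, $\rho(Z)$ is the maximum of $\E[\varphi Z]$ over all $\varphi$ with the law of $\Phi'(\Theta)$, where $\Theta$ is uniform on $[0,1]$. Hence $\rho$ is monotone and subadditive, and $\rho(Z)\le(1+\delta)\E Z$. Every such $\varphi$ is feasible in (\ref{eqdual}), so
\begin{equation}\label{eqsub}
\rho\Big(\int_t^{t+h}u\Big)\le\int_t^{t+h}c.
\end{equation}

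Put $M(t)=\rho(X(t))$ and $F_t(x)=\Pr\{X(t)>x\}$, which equals $1$ for $x<0$. For $v\le w$, let
\[
\beta(v,w)=\Phi'(v)(w-v)-\Phi(w)+\Phi(v)\ge0.
\]
We choose the spare rate
\begin{equation}\label{eqr}
\begin{split}
r(t)&=\lambda\E I_t(S),\\
I_t(s)&=\int_0^\infty\beta(F_t(x),F_t(x-s))\,dx.
\end{split}
\end{equation}
We will use the following telescoping identity, valid for any Lipschitz $\Gamma$ with $\Gamma(0)=0$:
\begin{equation}\label{eqtel}
\int_0^\infty\big[\Gamma(F_t(x-s))-\Gamma(F_t(x))\big]dx=s\Gamma(1).
\end{equation}

\begin{lemma}\label{ldrift}
For a causal strategy, with $c$ from (\ref{eqc}) and $r$ from (\ref{eqr}), we have $r\le\delta\Lambda$ and $R(t)\le M(t)$.
\end{lemma}
\begin{IEEEproof}
Fix $t$, and write $F=F_t$ and $G(x)=\E F(x-S)$. By (\ref{eqtel}), $\int(G-F)=\E S$ and
\begin{equation}\label{eqin}
\lambda\int_0^\infty\Phi'(F)(G-F)\,dx=\Lambda+r(t).
\end{equation}
This gives $r\le\delta\Lambda$.

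Let $Z=X(t)+A(t+h)-A(t)$. Since $Z=X(t+h)+\int_t^{t+h}u$, subadditivity and (\ref{eqsub}) give
\[
\rho(Z)\le M(t+h)+\int_t^{t+h}c.
\]
By causality, the new arrivals are independent of $X(t)$. Hence the tail of $Z$ is at least $F+(1-e^{-\lambda h})(G-F)$. As $\Phi''$ is bounded, (\ref{eqin}) yields
\[
\rho(Z)\ge M(t)+h(\Lambda+r(t))-O(h^2).
\]
The function $M$ is Lipschitz, because $\E|X(t+h)-X(t)|\le(\Lambda+\mu_{\max})h$. The two bounds thus give $M'\ge\Lambda+r-c$ almost everywhere. By (\ref{eqR}), $R(t)\le\sup_{s\le t}(M(t)-M(s))\le M(t)$.
\end{IEEEproof}

It remains to bound $r$ from below. Jensen's inequality under the $S^2$-biased law of $S$, whose mean is $\nu$, shows that for $b_0\ge0$ and $b_1>0$,
\begin{equation}\label{eqjen}
\begin{split}
&I_t(s)\ge\frac{s^2}{2(b_0+b_1s)}\ \text{ for all }s>0\\
&\qquad\Longrightarrow\quad\frac{\sigma^2}{2r(t)}\le b_0+b_1\nu.
\end{split}
\end{equation}

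\section{Properties of the blind strategy}\label{prop}
\subsection{Comparison with causal strategies}
For $-1/(1-\kappa)<\theta<1/\kappa$, the function $P_\theta(v)=1+\theta(v-\kappa)$ is positive on $[0,1]$. Define
\begin{equation}\label{eqK}
J(\theta)=\int_0^1\frac{v\,dv}{P_\theta(v)},\qquad K(\delta)=\frac{\kappa}{\min_\theta J(\theta)}.
\end{equation}
The minimum is attained, since $J\to\infty$ at the left endpoint and $J'\to+\infty$ at the right endpoint.

\begin{theorem}\label{tmain}
Under assumptions 1)--4), the $\delta$-blind version of any causal strategy satisfies $C_b\le(1+\delta)C$ and
\begin{equation}\label{eqa}
B_b\le(K(\delta)+1+\delta)B+a_\delta\nu,
\end{equation}
where $a_\delta$ depends only on $\delta$. For $\delta=1$, it also satisfies
\begin{equation}\label{eqb}
B_b\le2.6B+0.8\nu.
\end{equation}
Moreover, $K(\delta)\sim1/(\delta\ln(1/\delta))$ as $\delta\to0$.
\end{theorem}
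\begin{IEEEproof}
The cost bound is Lemma \ref{lcost}.

\emph{Proof of (\ref{eqa}).} Let $P$ and $J$ correspond to the minimizing $\theta$. The equation $J'(\theta)=0$ reads $\int_0^1v(v-\kappa)P^{-2}dv=0$. It implies
\[
\int_0^1vP^{-2}dv=J,\qquad\int_0^1v^2P^{-2}dv=\kappa J.
\]
Put $q(v)=1/(\sqrt{\kappa J}\,P(v))$, and define $\Phi$ by $\Phi(0)=0$ and
\[
\Phi'(v)=\int_v^1xq(x)^2dx.
\]
Then $\Phi'(0)=1/\kappa$, $\Phi'(1)=0$ and $\Phi(1)=\int_0^1x^2q^2dx=1$. So $\Phi$ is admissible. Put $\Gamma(v)=\int_0^vxq(x)\,dx$, so that $\Gamma(1)^2=J/\kappa=1/K(\delta)$.

For $v<w$, let $q_-$ and $q_+$ be the minimum and maximum of $q$ on $[v,w]$. Then
\begin{align*}
\Gamma(w)-\Gamma(v)&\le q_+(w-v)(w+v)/2,\\
2\beta(v,w)&=2\int_v^w(w-x)xq(x)^2dx\\
&\ge q_-^2(w-v)^2(w+2v)/3.
\end{align*}
We have $3(w+v)^2\le4w(w+2v)$. Since $q$ is positive and smooth, $(q_+/q_-)^2\le1+L(w-v)$ for some $L$ depending only on $\delta$. Therefore
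\[
(\Gamma(w)-\Gamma(v))^2\le2\beta(v,w)\,\big(w+L(w-v)\big).
\]
Set $v=F_t(x)$ and $w=F_t(x-s)$, take square roots, and integrate over $x\ge0$. Identity (\ref{eqtel}) and the Cauchy-Schwarz inequality give
\[
s^2/K(\delta)\le2I_t(s)\,\big(\E X(t)+(1+L)s\big).
\]
By (\ref{eqjen}), $\sigma^2/(2r)\le K(\delta)(\E X+(1+L)\nu)$. By Lemma \ref{ldrift}, $R\le M\le(1+\delta)\E X$. Now (\ref{eqpk}) proves (\ref{eqa}).

\emph{Proof of (\ref{eqb}).} Take $\Phi(v)=2v-v^2$, so that $\beta(v,w)=(w-v)^2$. Let $Z=X(t)+s\Theta$, with $\Theta$ uniform and independent of $X(t)$. Its density is $f(x)=(F_t(x-s)-F_t(x))/s$, and hence $I_t(s)=s^2\int f^2$.

Let $G$ be the tail of $Z$, and put $h(v)=2.6v-\Phi(v)=v(v+0.6)$. The Cauchy-Schwarz inequality gives
\begin{align*}
\Big(\int_0^1\sqrt{h}\,dv\Big)^2&=\Big(\int_0^\infty\sqrt{h(G)}\,f\,dx\Big)^2\\
&\le\big(2.6\,\E Z-\rho(Z)\big)\int_0^\infty f^2dx.
\end{align*}
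Bounding the concave function $\sqrt{v+0.6}$ by its chord, we get
\[
\int_0^1\sqrt h\,dv\ge\tfrac4{15}\sqrt{0.6}+\tfrac25\sqrt{1.6}>0.71>1/\sqrt2.
\]
The maximizing weight for $\rho(X(t))$ can be taken independent of $\Theta$, so $\rho(Z)\ge M+s/2$. Thus (\ref{eqjen}) applies with $b_0=2.6\,\E X-M$ and $b_1=0.8$. Adding $R\le M$ and using (\ref{eqpk}) proves (\ref{eqb}).

\emph{Asymptotics of $K$.} Put $d=1-\kappa\sim\delta$. For $\theta\ge0$ we have $P_\theta\le1/\kappa$, so $J(\theta)\ge\kappa/2$. For $\theta<0$, write $\theta=-1/(d+y)$ with $y>0$. Then $J(\theta)=(d+y)\ell(y)$, where
\[
\ell(y)=\int_0^1\frac{v\,dv}{1+y-v}\sim\ln(1/y)\quad(y\to0).
\]
Since $\ell(y)$ decreases and $y\ell(y)$ increases, $J(\theta)\ge d\ell(d)$. The choice $y=d/\ln(1/d)$ attains this bound up to a factor $1+o(1)$.
\end{IEEEproof}

\subsection{Comparison with clairvoyant strategies}
Lemma \ref{ldrift} needs the backlog to be independent of future arrivals. The rule (\ref{eqc}) still works without this property, but the proof goes through duality.

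\begin{theorem}\label{tclair}
There is an absolute constant $k_0$ with the following property. Under assumptions 1)--4) and for $0<\delta\le1$, the $\delta$-blind version of any clairvoyant strategy satisfies
\[
C_b\le(1+\delta)C,\qquad B_b\le(k_0/\delta)(B+\nu).
\]
\end{theorem}
\begin{IEEEproof}
The cost bound is again Lemma \ref{lcost}. Call a right-continuous $w\ge0$ on $[0,H]$ a test function if $w(H)=0$ and $w(t)+t$ is nondecreasing. For any backlog path $X$, integration by parts gives
\begin{equation}\label{eqweak}
\int_0^Hw\,dX=-\int_0^HX(t-)\,dw(t)\le\int_0^HX\,dt.
\end{equation}

\emph{Step 1: the blind queue.} Let $w_0(t)$ be the time from $t$ until $Y$ is next zero or the horizon ends. This is a test function, and $\int Y\,dt=\int w_0\,(dA-c\,dt)$. Applying (\ref{eqweak}) to $Y^r$ gives
\[
\int_0^HY\,dt\le\int_0^HY^r\,dt+\int_0^Hw_0(\Lambda+r-c)\,dt.
\]
The mean $V=\E w_0$ is also a test function. Take expectations, use Lemma \ref{lpk} with $r=\sigma/\sqrt{2V+\epsilon}$, and let $\epsilon\to0$. We obtain
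\begin{equation}\label{eqV}
B_b\le\av{\sigma\sqrt{2V}+(\Lambda-c)V}.
\end{equation}

\emph{Step 2: a test function for the original queue.} Put $k_0=3\cdot64^2$, $k=k_0/\delta$ and $h(s)=\delta V(s)/k\le V(s)/4$. For each $s$ with $h(s)>0$, define
\begin{gather*}
\tau_s(t)=\big(h(s)-|t-s-h(s)|\big)^+,\qquad\xi_s=\int\tau_s\,dN,\\
e_s=(\operatorname{sgn}\xi_s-\E\operatorname{sgn}\xi_s)/2,\qquad\zeta(t)=\int\frac{e_s\tau_s(t)}{8h(s)}\,ds.
\end{gather*}
Each tent $\tau_s$ is supported in $[0,H]$, since $V(s)\le H-s$.

Suppose $\tau_s(t)>0$, so that $0<t-s<2h(s)\le V(s)/2$. For $x\in[s,t]$ we have $V(x)\ge V(s)-(t-s)$, and so $h(x)\ge h(s)/2\ge(t-s)/4$. Thus $\int_s^tdx/h(x)\le4$. Letting $s$ decrease to the infimum of its possible values gives
\[
\int_{\{s:\,\tau_s(t)>0\}}\frac{ds}{h(s)}\le4.
\]
On this set, $\tau_s(t)\le h(s)\le2h(t)$. Hence $\zeta$ is $\frac12$-Lipschitz and $|\zeta|\le h$. Also, $\E\zeta(t)=0$.

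It follows that $w=V/k+\zeta$ is a test function. It has the form $\varphi V/k$ with $|\varphi-1|\le\delta$ and $\E\varphi=1$, so (\ref{eqdual}) gives $\E[wu]\le cV/k$. Insert $dX=dN+(\Lambda-u)dt$ in (\ref{eqweak}), and note that $\E[e_s\xi_s]=\E|\xi_s|/2$. We get
\begin{equation}\label{eqlow}
B\ge\frac1H\int\frac{\E|\xi_s|}{16h(s)}\,ds+\frac1k\av{(\Lambda-c)V}.
\end{equation}

\emph{Step 3: the fluctuation of $\xi_s$.} Write $h=h(s)$. The variance of $\xi_s$ is $v^2=2\sigma^2h^3/3$. Suppose $v\ge h\nu$. Since $1-\cos x\ge x^2/2-|x|^3/6$,
\[
|\E e^{i\xi_s/v}|=\exp\Big(-\lambda\int\E\Big[1-\cos\frac{\tau_s(t)S}{v}\Big]dt\Big)\le e^{-1/3}.
\]
Hence $\E|\xi_s|\ge v(1-e^{-1/3})\ge v/4$. In all cases, therefore, $\E|\xi_s|\ge(v-h\nu)/4$. By the choice of $k$,
\[
\frac{\E|\xi_s|}{16h}\ge\frac{\sigma\sqrt{2h/3}-\nu}{64}=\frac{\sigma\sqrt{2V(s)}}{k}-\frac\nu{64}.
\]
Combining this with (\ref{eqV}) and (\ref{eqlow}) gives $B\ge B_b/k-\nu/64$.
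\end{IEEEproof}

\subsection{Lower bounds}
The next theorem applies to all blind strategies, whether or not they come from (\ref{eqc}).

\begin{theorem}\label{tlow}
Let $\lambda=1$ and let the sizes be exponential with mean $1$. Fix $\delta>0$ and constants $k,k'\ge0$. In each of the following statements, the hypothesis is assumed for every constant channel and every horizon.
\begin{enumerate}
\item If every causal strategy admits a blind one with $C_b\le(1+\delta)C$ and $B_b\le kB+k'$, then $k\ge K(\delta)$.
\item If every clairvoyant strategy admits such a blind one, then $k\ge1/(2\delta)$.
\item If every causal strategy admits a blind one with $B_b+C_b\le k(B+C)+k'$, then $k\ge\sqrt2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take a free link of rate $\mu_w$ and a paid link of rate $\mu_c>\max\{1,\mu_w\}$. After scaling the price, the tariff is $g(u)=(u-\mu_w)^+$ on $[0,\mu_c]$.

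Consider blind strategies for horizons $H\to\infty$, with $B_b$ bounded and $\limsup C_b\le\bar C$. Since $\E Y(t)\ge\E Y(H)-(H-t)$, we have $(\E Y(H))^2\le2HB_b$. So the throughput tends to $1$. Let $I$ be the mean fraction of time that the buffer is empty. The throughput is at most $\mu_w(1-I)+C_b$, and the mean offered rate is at most $1+\mu_cI$. Hence
\[
\limsup\av{\E c}\le\bar c:=1+\mu_c(\bar C+\mu_w-1)/\mu_w.
\]
We now use Jensen's inequality as in \cite{r81}. For $t\ge s_0$,
\[
\E Y(t)\ge\E\sup_{s\le s_0}\Big(A(s)-\int_{t-s}^tc\Big).
\]
Averaging over $t$ and the private randomness gives $\liminf B_b\ge\E\sup_{s\le s_0}(A(s)-\bar cs)$. Letting $s_0\to\infty$, we obtain
\begin{equation}\label{eqblind}
\liminf B_b\ge\frac1{\bar c-1}=\frac{\mu_w}{\mu_c(\bar C+\mu_w-1)}.
\end{equation}

\emph{Part 1.} Fix $\theta$ as in (\ref{eqK}), and set $\mu_w=1+\theta\epsilon$ and $L=\int_0^1dv/P_\theta(v)$. Use the free link when at most $L/\epsilon$ frames are present, and the paid link otherwise. The stationary probabilities $p_n$ are proportional to $\mu_w^{-n}$ up to the threshold. Beyond it they decay with ratio $1/\mu_c$.

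As $\epsilon\to0$, $\epsilon$ times the queue length therefore converges, along with its mean, to the law with density $f(x)=P_\theta(1)e^{-\theta x}$ on $[0,L]$. The tail $F$ of this law satisfies $f=P_\theta(F)$, so its mean is $J(\theta)$. Also, $p_0\sim\epsilon P_\theta(1)$. In the long run we thus have
\[
B\sim J(\theta)/\epsilon,\qquad C=1-\mu_w(1-p_0)\sim\epsilon(1-\theta\kappa).
\]
With $\bar C=C/\kappa$, we get $\bar C+\mu_w-1\sim\epsilon/\kappa$. Now (\ref{eqblind}) gives $k\ge\kappa/(\mu_cJ(\theta))$. Let $\mu_c\downarrow1$ and optimize over $\theta$.

\emph{Part 2.} We adapt the lookahead idea of \cite{ssx}. Take $\mu_w=1-\epsilon$ and $\mu_c=1+\epsilon$. Let $Y_w$ and $Y_c$ be the backlogs under the constant rates $\mu_w$ and $\mu_c$. Put
\begin{gather*}
Z(t)=\sup_{s\ge t}\big(\mu_w(s-t)-A(s)+A(t)\big),\\
X=\min\{Y_w,\max\{Y_c,Z\}\}.
\end{gather*}
At an arrival of size $S$ we have $Z(t-)=(Z(t)-S)^+$, so $X$ jumps by exactly $S$. Between arrivals, $Z$ is positive and falls at rate $\mu_w$. Hence $X$ falls at rate $\mu_w$ or $\mu_c$ whenever it is positive. Since $X(0)=0$, it is the backlog of a clairvoyant strategy.

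This strategy idles only when $Y_w=0$. That has finite total expected duration, because $\mu_w<1$. The variable $Z(t)$ is the maximum of a L\'evy process without upward jumps, and is exponential with mean $\mu_w/\epsilon$. Also, $\E Y_c\le1/\epsilon$. In the long run, therefore, $B\le2/\epsilon$ and $C=\epsilon$. With $\bar C=(1+\delta)\epsilon$, the right side of (\ref{eqblind}) is $\mu_w/(\mu_c\delta\epsilon)$. Let $\epsilon\to0$.

\emph{Part 3.} Take $\theta=0$ in Part 1, and multiply the tariff by $1/(2\epsilon^2)$. The threshold strategy then has $B+C\sim1/\epsilon$. By (\ref{eqblind}), in the long run every blind strategy has
\[
B_b+C_b\ge\inf_{x>0}\Big(\frac1{\mu_cx}+\frac x{2\epsilon^2}\Big)=\frac1\epsilon\sqrt{\frac2{\mu_c}}.
\]
Let $\epsilon\to0$ and then $\mu_c\downarrow1$.
\end{IEEEproof}

\section{Applications}\label{app}
\subsection{A Pollaczek-Khinchine formula for arbitrary channels}
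Absorb the preference weight into the tariff, and in this subsection average over the channel as well. Let $W$ be the infimum of $B+C$ over causal strategies, and let $W_b$ be the infimum over blind ones. Define
\begin{equation}\label{eqfluid}
W_f=\inf\E\av{R(t)+\frac{\sigma^2}{2r(t)}+g_t(c(t))}.
\end{equation}
Here $c(t)\in[0,\bar\mu_t]$ and a bounded $r(t)>0$ are chosen from the channel history, and $R$ is given by (\ref{eqR}).

\begin{corollary}
Under assumptions 1)--4),
\[
W\le W_b\le W_f\le2.6W+0.8\nu.
\]
\end{corollary}
\begin{IEEEproof}
Blind strategies are causal, and Lemma \ref{lpk} gives $W_b\le W_f$. Given a causal strategy, the proof of (\ref{eqb}) supplies $c$ and $r$ that depend only on the channel history. They satisfy $R+\sigma^2/(2r)\le2.6\,\E X+0.8\nu$ on every channel path. Lemma \ref{lcost} bounds the remaining term.
\end{IEEEproof}

Problem (\ref{eqfluid}) contains no traffic randomness. Apart from the channel, its only state is the scalar $R$. When the tariff is zero, $W$ is the mean backlog of the queue served at rate $\bar\mu_t$. The corollary then estimates this backlog for every channel, whatever its number of states.

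\subsection{The M/MMSP/1 model}
Now let the sizes be exponential with mean $1$, as in \cite{zyl}, and let frames be served in order of arrival. Consider causal strategies that observe arrival and departure epochs but not sizes. The mean backlog then equals the mean number of frames, and $D=B/\lambda$ is the mean frame delay. By (\ref{eqU}) and (\ref{eqb}), the $1$-blind version has a utility $U_b$ with
\begin{equation}
1-U_b\le2.6(1-U)+2.4a/(\lambda\hat D)
\end{equation}
for every preference $a$. In the vehicular example of \cite{zyl}, $\lambda=800$ frames/s and $\hat D=136.21$ s, so the last term is below $3\times10^{-5}$.

In light traffic the additive term can dominate. It can be removed by using the fact that an empty buffer incurs no charge.

\begin{theorem}\label{tmm}
Under assumptions 1)--4), let the sizes be exponential. For every causal strategy that does not observe sizes, there is a blind strategy with
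\[
C_b\le2C,\qquad B_b\le100B
\]
on every channel path and for every horizon.
\end{theorem}

The proof is in the Appendix. The constant has not been optimized.

\section{Related works}\label{related}
Delayed offloading with a timer for each file was studied through measurements by Lee et al. \cite{lee} and through queueing models by Mehmeti and Spyropoulos \cite{ms}. Cheung and Huang \cite{dawn} used dynamic programming to obtain policies that depend on the remaining data. The server-side deadline was analyzed in \cite{zyl,mob}, building on delay formulas for Markov channels in \cite{hl,three}. Those formulas are exact for particular models. Our bounds lose constant factors, but they compare with the optimal strategy on every channel.

Berry and Gallager \cite{bg} established the square-root law between excess power and delay. Neely \cite{neely} showed that the delay can be logarithmic for piecewise linear costs. The same threshold effect produces the logarithm in $K(\delta)$. Spencer, Sudan and Xu \cite{ssx} showed that future information removes such a logarithm in admission control. Our lower bounds build on these mechanisms. Theorems \ref{tmain} and \ref{tclair} show that a time-varying channel cannot increase their order.

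For environments that do not change, Wierman, Andrew and Tang \cite{wat} found that a fixed speed is close to optimal under a power-law cost. Bergquist and Elmachtoub \cite{be} proved guarantees on both revenue and congestion for static prices in a queue. These are the closest precedents that we know for Theorem \ref{tmain}.

The quasi-static bound in Lemma \ref{lpk} and the distorted mean are classical \cite{r86,wang}. To our knowledge, the conversion (\ref{eqc}), the drift bound of Lemma \ref{ldrift}, and the resulting guarantees are new.

\section{Conclusion}\label{concl}
For Poisson traffic and convex tariffs, observing the buffer has a bounded value on every channel independent of the traffic. At a cost increase of $1+\delta$, we have determined the best delay factor to within $1+\delta$, apart from an additive term set by $\delta$ and the traffic law. Even full knowledge of future traffic changes this factor only by $O(\ln(1/\delta))$ as $\delta\to0$. The exact factor for a weighted sum of delay and cost remains open between $\sqrt2$ and $2.6$.

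\appendix[Proof of Theorem \ref{tmm}]
Choose units so that $\lambda=\E S=1$. Let $Q(t)$ be the number of frames under the given strategy. Its departure intensity is $u(t)$. With $p_n=\Pr\{Q=n\}$ and $x_n=\Pr\{Q\ge n\}$, we have $x_n'=p_{n-1}-\E[u;Q=n]$ for $n\ge1$.

Let $\tilde Q$ be an independent copy of $Q(t)$ on the same channel path. Define
\begin{gather*}
M=\E\max\{Q,\tilde Q\}=\textstyle\sum_{n\ge1}(2x_n-x_n^2),\\
r=\Pr\{Q=\tilde Q\},\qquad s=1-r,\\
\varphi=2(1-x_Q),\qquad m=\E[\varphi u].
\end{gather*}
Then $\E\varphi=2\Pr\{\tilde Q<Q\}=s\le M$, and
\begin{equation}\label{eqM}
M'=2\Pr\{\tilde Q\le Q\}-m=1+r-m.
\end{equation}
By the Cauchy-Schwarz inequality, $\Pr\{Q<n\}^2\le nr$. Hence $M\ge\sum_{n\ge1}(1-nr)^+\ge(1/r-1)/2$, that is,
\begin{equation}\label{eqtie}
1/r\le1+2M.
\end{equation}

\emph{The strategy.} In this appendix, $Y$ denotes the number of frames in the blind queue. Put $b=\Pr\{Y>0\}$ and offer the rate
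\[
c=m/\max\{b,s\}.
\]
Here $s>0$ for $t>0$, and $m\le c\le m/s\le\bar\mu_t$. The departure flows $c\Pr\{Y=n\}$, $n\ge1$, are $2\mu_{\max}$-Lipschitz in $\ell^1$ as a function of the law of $Y$. So the forward equations have a unique solution. It depends only on the channel history, and the strategy is blind.

Since $g_t$ is convex and $g_t(0)=0$, the function $x\mapsto xg_t(m/x)$ is nonincreasing. With Jensen's inequality, this gives
\[
b\,g_t(c)\le s\,g_t(m/s)\le\E[\varphi g_t(u)]\le2\E g_t(u).
\]
Thus $C_b\le2C$.

\emph{A cubic potential.} Let $\Pi$ be Poisson with mean $M(t)$ and independent of $Y$. Put $Z=(Y-\Pi)^+$, $z=\E Z$ and $P=\E\binom Z2$. For $\psi(n)=\binom{n^++1}{3}$, the backward difference is $\binom{n^+}2$ and the central second difference is $n^+$. Therefore
\[
\frac d{dt}\E\psi(Y-\Pi)=z+(1-c-M')P.
\]
The potential is nonnegative and starts at zero. By (\ref{eqM}),
\begin{equation}\label{eqcub}
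\av{(r+c-m)P}\le\av z.
\end{equation}
For $j\ge2$, maximizing over $n$ shows that $n-\binom n2/j\le j/2+9/16$. Since $\Pr\{Z>0\}\le b$,
\begin{equation}\label{eqj}
z\le(j/2+9/16)\,b+P/j.
\end{equation}
Take $j=2/r$, and use (\ref{eqcub}) and (\ref{eqtie}). We obtain
\begin{equation}\label{eqz}
\av z\le\av{(2/r+9/8)\,b}\le\tfrac{25}8\av b+4\av M.
\end{equation}

\emph{The busy probability.} Put $\Delta=\E Y-M\le z$ and $\chi=\min\{\Delta^+,1\}$. By (\ref{eqM}),
\[
\Delta'=m-cb-r\le m\mathbf 1_{\{b<s\}}-r.
\]
As $\Delta(0)=0$, we have $\av{\chi\Delta'}\ge0$. Hence $\av{r\chi}\le\av{m\chi\mathbf 1_{\{b<s\}}}$.

Suppose $b<s$. If $M>1/3$, then $m\chi\le3m\min\{M,1\}$. If $M\le1/3$, then $c=m/s\ge3m$, and (\ref{eqj}) with $j=4$ gives $\chi\le z\le3M+P/4$. In both cases,
\[
m\chi\le3m\min\{M,1\}+(c-m)P/8.
\]
By (\ref{eqM}), $m\le2-M'$. Since $M(0)=0$, this gives $\av{m\min\{M,1\}}\le2\av M$. Using (\ref{eqcub}), we conclude that $\av{r\chi}\le6\av M+\av z/8$.

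Finally, $b\le\min\{\E Y,1\}\le\chi+M\le r\chi+2M$, because $s\chi\le M$. Therefore $\av b\le8\av M+\av z/8$. Substituting in (\ref{eqz}) gives $\frac{39}{64}\av z\le29\av M$, so $\av z\le48\av M$. Since $\E Y\le z+M$ and $M\le2\E Q$, we have $B_b\le98B$.\hfill$\blacksquare$

\end{document}
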